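# Tilted Half-Space Stochastic Gradient Method: Minimal Group Support at Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Half-Space Stochastic Projected Gradient (HSPG) method of Chen et al. (2020) solves group-sparsity regularized problems. Its convergence theorem gives asymptotic stationarity under local convexity, strict complementarity and growing mini-batches. We add a small adaptive penalty to the half-space step and prove a stronger conclusion with one sample per iteration. With high probability, the iterates converge to a minimizer whose group support is *inclusion-minimal among all minimizers* in the region of convexity. They have exactly this support after $\tilde O(sM^2D^2/\Delta^2)$ samples. Here $s$ is the support size, $M$ bounds the stochastic gradients, $D$ is the diameter of the region, and $\Delta$ is an objective gap that is always positive. Strict complementarity, uniqueness, growth conditions and Lipschitz gradients are not needed. A lower bound shows that the complexity, including the factor $s$, is optimal up to logarithms. For convex losses, a version that knows no problem constants identifies the same support almost surely from any starting point.

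## 1 Introduction

Group-sparsity regularization is used to delete whole features or network units from a model. It matters most when the model is redundant, and redundant models often have many minimizers with different supports. Convergence alone then says little about sparsity. The natural target is a solution from which no further group can be deleted, even after refitting the others.

**Problem Setting.** We consider

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(x)+\lambda\Omega(x)=\frac1N\sum_{i=1}^N f_i(x)+\lambda\sum_{g\in\mathcal G}\|[x]_g\|,\tag{1}$$

where $\lambda>0$, each $f_i$ is continuously differentiable, and $\mathcal G=\{g_1,\dots,g_m\}$ partitions the coordinates. The support of $x$ is $\mathcal I^{\neq0}(x)=\{g:[x]_g\ne0\}$. A minimizer $x^*$ satisfies *strict complementarity* if $\|[\nabla f(x^*)]_g\|<\lambda$ on all of its zero groups. We write $2\delta_3$ for the margin in this inequality and $2\delta_1$ for the smallest nonzero group norm of $x^*$.

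**Literature Review.** Chen et al. (2020, Theorem 1) assume Lipschitz gradients, convexity on a ball of radius at most $\delta_1$ around $x^*$, strict complementarity for every mini-batch, and growing batch sizes. They conclude that the gradient mapping of HSPG vanishes with high probability. AdaHSPG+ (Dai et al., 2023a) weakens these hypotheses through variance reduction and adaptive support prediction.

Under strict complementarity, exact support identification is known for dual averaging (Lee & Wright, 2012), SAGA and Prox-SVRG (Poon et al., 2018). Under the same condition, S-PStorm identifies the support of a strongly convex problem in $O(\max\{\delta_3^{-4},\delta_1^{-4}\})$ iterations (Dai et al., 2023b). Its authors note that they have no complexity bound for merely convex losses. Norm-SGD (Qiu et al., 2023) gives almost sure identification for nonconvex definable problems, again under strict complementarity.

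Without that condition, Fadili et al. (2019) bound the support of stochastic iterates between two sets. Xia et al. (2026) identify the support of the limit of a deterministic method under the Kurdyka–Łojasiewicz property.

None of these results selects a sparse minimizer when there are several. In fact, for convex problems strict complementarity can hold only at the *densest* minimizers (Section 4). Minimal solutions of least-squares lasso and group lasso problems are studied by Tibshirani (2013) and Mishkin & Pilanci (2023), using an exact solution and the design matrix.

**Our Contributions.**

- *Algorithmic Design:* Tilted HSPG (T-HSPG) applies the half-space test to a block of groups while adding a small penalty on that block. With high probability, the block is pruned if and only if it can be removed without changing the optimal value. No function values or variance reduction are used.
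- *Theoretical Guarantee:* Under local convexity, T-HSPG converges to a minimizer of minimal support and identifies that support in $\tilde O(sM^2D^2/\Delta^2)$ samples (Theorem 1). A restarted version is global and needs no problem constants (Theorem 2).
- *Optimality:* Every sampling method needs $\Omega(sM^2D^2/\Delta^2)$ gradient evaluations, even if the minimizer is unique (Theorem 3). This determines, up to logarithms, the worst-case complexity of support identification for convex losses in terms of $s,M,D,\Delta$.

Several ingredients are borrowed. The half-space test is from Chen et al. (2020), and Chen et al. (2023) combine it with group-specific weights. Weights inversely proportional to the current norm appear in Candès et al. (2008). Our blocks follow a divide-and-conquer search for minimal sets, as in Junker (2004). Lemma 4 uses earlier iterates as comparators, following Shamir & Zhang (2013) and Harvey et al. (2019).

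## 2 The T-HSPG method

Let $P_{\mathcal A}$ set all groups outside $\mathcal A\subseteq\mathcal G$ to zero. Define $[\nabla\Psi_i(x)]_g=[\nabla f_i(x)]_g+\lambda[x]_g/\|[x]_g\|$, with $0/0=0$. The method maintains a set $\mathcal A$ of unpruned groups. Iteration $k$ draws an independent uniform index $i_k$ and computes

$$v_k=P_{\mathcal A}\nabla\Psi_{i_k}(x_k).$$

The *Half-Space Step* of Chen et al. (2020) uses $\mathcal A=\mathcal I^{\ne0}(x_k)$ and the trial point $\tilde x=x_k-\alpha_kv_k$. It then zeroes every group with $[\tilde x]_g^\top[x_k]_g<\epsilon\|[x_k]_g\|^2$. By Cauchy–Schwarz, this happens only if

$$(1-\epsilon)\|[x_k]_g\|<\alpha_k\|v_k\|.\tag{2}$$

**Algorithm 1** (Outline of T-HSPG). *Input:* $x_0$, $\alpha>0$, $T\in\mathbb Z^+$, $M>0$, $\epsilon\in[0,1)$.

1. Set $\mathcal A\leftarrow\mathcal G$ and put the block $\mathcal G$ on a stack.
2. *Group-Sparsity Stage.* While the stack is nonempty, pop a block $\mathcal J$ and do the following.
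   - *Relaxation.* Take $T$ steps $x_{k+1}=x_k-\alpha v_k$.
   - *Probe.* Set $\eta\leftarrow0$. Apply Algorithm 2 until it prunes, at most $T$ times.
   - If $\mathcal J$ was pruned, set $\mathcal A\leftarrow\mathcal A\setminus\mathcal J$. Otherwise, if $|\mathcal J|>1$, split $\mathcal J$ into two consecutive halves, as equal as possible. Push the second half and then the first.
3. *Refinement Stage.* For $j=1,2,\dots$, take $2^jT$ Half-Space Steps with step size $2^{-j}\alpha$.

**Algorithm 2** (Tilted Half-Space Step). Let $t=6\alpha M^2$ and $r_k=\|[x_k]_{\mathcal J}\|$.

1. If $r_k=0$, return $x_{k+1}=x_k$ and report *pruned*.
2. If $\eta=0$, set $\eta\leftarrow t/r_k$. While $\eta r_k<t$, double $\eta$.
3. Set $u_k=P_{\mathcal J}x_k/r_k$ and $\tilde x=x_k-\alpha(v_k+\eta u_k)$.
4. If $[\tilde x]_{\mathcal J}^\top[x_k]_{\mathcal J}<\epsilon r_k^2$, set $[\tilde x]_{\mathcal J}\leftarrow0$ and report *pruned*.
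5. Return $x_{k+1}=\tilde x$.

**Group-Sparsity Stage.** A probe takes half-space steps on the tilted objective $\Psi(x)+\eta\|[x]_{\mathcal J}\|$. The following lemma, proved in Appendix A, lists the properties of one step.

**Lemma 1.** *Suppose $\|v_j\|\le M$ at all steps $j\le k$ of a probe, and let $\eta$ be the weight used at step $k$.*

1. *If step $k$ does not prune, then $r_k\ge2\alpha M$.*
2. *If $r_k\ge2\alpha M$, then $\eta\le6M$.*
3. *If step $k$ does not prune, then every $z$ with $[z]_{\mathcal J}=0$ satisfies*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha v_k^\top(x_k-z)-2\alpha^2M^2.\tag{3}$$
4. *If step $k$ prunes, then $\|x_{k+1}-x_k\|\le8\alpha M/(1-\epsilon)$.*

**Intuition of the Tilt:** For an ordinary subgradient step, the last term of (3) would be $+\alpha^2M^2$. The tilt reverses its sign. If some remaining minimizer vanishes on $\mathcal J$, the squared distance to it therefore drifts down at a constant rate until $\mathcal J$ is pruned, however flat $\Psi$ is.

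On the other hand, each change of $\eta$ adds at most $2t$ to the tilted objective, and there are only logarithmically many changes. The objective gap thus stays $\tilde O(\alpha M^2)$, which is too small to allow a needed block to vanish.

## 3 Convergence Analysis

**Assumption 1.** The function $f$ is convex on a compact convex set $\widetilde{\mathcal X}$ of diameter at most $D$, and $\|\nabla\Psi_i\|\le M$ on $\widetilde{\mathcal X}$ for all $i$. The set $\mathcal X^*$ of minimizers of $\Psi$ over $\widetilde{\mathcal X}$ lies in the interior of $\widetilde{\mathcal X}$.

**Assumption 2.** For some $x^*\in\mathcal X^*$ and $R>0$, the ball of radius $R$ around $x^*$ lies in $\widetilde{\mathcal X}$, and $\|x_0-x^*\|\le R/2$.

**Notations:** Let $\Psi^*$ be the value of $\Psi$ on $\mathcal X^*$. Call a set of groups *sufficient* if it contains the support of some point of $\mathcal X^*$.

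Set $\mathcal A_0=\mathcal G$. For $a=1,\dots,m$, let $\mathcal A_a=\mathcal A_{a-1}\setminus\{g_a\}$ if that set is sufficient, and $\mathcal A_a=\mathcal A_{a-1}$ otherwise. Put $\mathcal S^*=\mathcal A_m$ and $s=|\mathcal S^*|$. The set $\mathcal S^*$ is sufficient. No proper subset of it is, because supersets of sufficient sets are sufficient. If the minimizer is unique, $\mathcal S^*$ is its support.

Let $\Delta>0$ be any lower bound on the *support gap*

$$\min\big\{\Psi(x)-\Psi^*:\ x\in\widetilde{\mathcal X},\ \ x\in\partial\widetilde{\mathcal X}\ \text{ or }\ \mathcal I^{\ne0}(x)\text{ is not sufficient}\big\}.\tag{4}$$

**Remark:** The support gap is always positive. Points with insufficient support form a finite union of subspaces, so (4) minimizes over a compact set disjoint from $\mathcal X^*$. A finite $M$ exists by compactness. The $f_i$ need not be convex, and $R$ is not limited by $\delta_1$.

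**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in[0,1)$ and $\tau\in(0,1)$. Put $\Lambda=\log_2(32mT^3/\tau)$ and suppose*

$$\alpha\le\frac{(1-\epsilon)\Delta}{100M^2\Lambda^3},\qquad T\ge\frac{3\Lambda D^2}{\alpha^2M^2}.\tag{5}$$

*With probability at least $1-\tau$, all of the following hold.*

1. *The Group-Sparsity Stage ends at an iteration $K\le2T(1+2s\lceil\log_2m\rceil)$.*
2. *$\mathcal I^{\neq0}(x_k)=\mathcal S^*$ for every $k\ge K$.*
3. *The iterates converge to a point $\bar x\in\mathcal X^*$ with support $\mathcal S^*$. No point of $\mathcal X^*$ has its support strictly contained in that of $\bar x$.*
4. *$\operatorname{dist}(0,\partial\Psi(x_k))\to0$.*

**Remark:** With the largest allowed $\alpha$, condition (5) reads $T\ge3\cdot10^4\Lambda^7M^2D^2/((1-\epsilon)^2\Delta^2)$. For the least such $T$, fixed $\epsilon$ and $s\ge1$, this gives

$$K=\tilde O\big(sM^2D^2/\Delta^2\big),$$

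where $\tilde O$ hides logarithms of $m$, $MD/\Delta$ and $1/\tau$. The margin $\delta_3$ does not appear and may be zero.

Part 4 implies that the exact gradient mapping $\xi_\gamma(x)=\gamma^{-1}(x-\mathrm{Prox}_{\gamma\lambda\Omega}(x-\gamma\nabla f(x)))$ vanishes along the iterates, uniformly in $\gamma>0$. Indeed, nonexpansiveness of the proximal map gives $\|\xi_\gamma(x)\|\le\operatorname{dist}(0,\partial\Psi(x))$.

**Remark:** Chen et al. (2020) also allow the minimizers to extend to the boundary of their ball, which Assumption 1 excludes. For that case, Appendix B.4 proves single-sample convergence by a standard argument, without a claim about the support.

Theorem 1 uses bounds on $M$, $D$ and $\Delta$. For convex losses these can be dropped. In the next statement, $\Psi^*$ and $\mathcal S^*$ refer to the global minimizers.

**Theorem 2.** *Let $f$ be convex and bounded below on $\mathbb R^n$, and fix any $x_0$ and $\epsilon\in[0,1)$. For $j=1,2,\dots$, let $x^{(j)}$ be the output of steps 1–2 of Algorithm 1, run from $x_0$ with $(\alpha,T,M)=(2^{-j},4^j,j)$. Almost surely, $\mathcal I^{\neq0}(x^{(j)})=\mathcal S^*$ for all large $j$, and*

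$$\Psi(x^{(j)})-\Psi^*=O\big(k_j^{-1/2}\log^5k_j\big),$$

*where $k_j$ is the number of samples used in the first $j$ rounds.*

For the lower bound, a *sampling method* may draw independent uniform instance functions without seeing their indices. It may evaluate the value and gradient of any drawn function at any point, adaptively and with randomization. This class includes Prox-SG, HSPG, dual averaging, S-PStorm, Norm-SGD and T-HSPG, run with independent samples. It excludes methods that enumerate the whole data set.

**Theorem 3.** *Let $s\ge2$, $MD\ge2000\Delta>0$ and $\tau\in(0,1/4)$. There are $s+1$ instances of (1), with $s$ singleton groups and common $\lambda$, $x_0$ and $\widetilde{\mathcal X}$, that satisfy Assumptions 1 and 2 and have support gap at least $\Delta$. In each of them, $f$ is convex, the $\nabla f_i$ are Lipschitz, and the minimizer is unique with $s$ or $s-1$ nonzero groups. If a sampling method uses at most $Q$ evaluations and returns the optimal support with probability at least $1-\tau$ on each instance, then*

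$$Q\ge10^{-7}\,\frac{sM^2D^2}{\Delta^2}\,\ln\frac1{4\tau}.$$

**Remark:** An objective gap below $\Delta$ can be reached with $\tilde O(M^2D^2/\Delta^2)$ samples (Lemma 5). In the worst case, finding the support is therefore harder than optimizing to that accuracy by a factor of $s$, up to logarithms.

## 4 Examples

**Strict complementarity selects the densest solution.** Let $z,z'\in\mathcal X^*$. The convex functions $f$ and $\lambda\Omega$ have constant sum on $[z,z']$, so $f$ is affine there. Hence $f$ minus its tangent plane at $z$ is minimized at the interior point $z'$, and $\nabla f(z')=\nabla f(z)$. A group that is nonzero in any minimizer therefore has $\|[\nabla f(z)]_g\|=\lambda$. Strict complementarity at $z$ forces $z$ to use all such groups.

**Duplicated features.** Take singleton groups and $f_i(x)=\frac12(\sum_j[x]_j-2\lambda)^2$. The minimizers form the simplex $\{x\ge0:\sum_j[x]_j=\lambda\}$. From a start with equal coordinates, Prox-SG, HSPG, dual averaging, S-PStorm and Norm-SGD keep the coordinates equal. The only minimizer they can approach has $n$ nonzeros. The limit in Theorem 1 has one.

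**Linear models.** If $f(x)=h(Ax)$, the usual Carathéodory argument gives $s\le\operatorname{rank}A$. Suppose that $\sum_{g\in\mathcal S^*}c_gA_g[\bar x]_g=0$ with $c\ne0$, and scale group $g$ by $1+\theta c_g$. Then $f$ is constant and $\Omega$ is affine in $\theta$ while the factors are positive. By optimality $\Psi$ is constant, so the path cannot reach $\partial\widetilde{\mathcal X}$. In one direction it reaches a zero factor, contradicting minimality.

## 5 Conclusions and Future Work

A penalty of the order of the step size turns the half-space step into a reliable test of whether a block of groups is needed. This gives single-sample convergence to a minimizer of minimal support, with a sample complexity that is optimal up to logarithms. The support is minimal for inclusion and need not have the least cardinality. We have not optimized the logarithms or run experiments. Extending the result to solution sets with no convex neighborhood is left open.

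## A Projection Region

**Proof of Lemma 1.** The case $r_k=0$ is immediate. Otherwise put $w=x_k-\alpha v_k$ and $c=u_k^\top w$, so that $|c-r_k|\le\alpha M$. The step prunes exactly when $c-\alpha\eta<\epsilon r_k$. The weight satisfies $\eta r_k\ge t$ at every step, and $\eta r_k<2t$ at a step where it changes.

1. Without pruning, $c\ge\alpha\eta$. Hence $r_k(r_k+\alpha M)\ge\alpha\eta r_k\ge6\alpha^2M^2$, which gives $r_k\ge2\alpha M$.

2. The current weight was set at some step $j\le k$. We have $r_j\ge2\alpha M$, by part 1 if $j<k$ and by hypothesis if $j=k$. Thus $\eta<2t/r_j\le6M$.

3. We have $u_k^\top z=0$, $c\ge\alpha\eta$ and $c\ge r_k-\alpha M\ge r_k/2$. Therefore
$$\|x_{k+1}-z\|^2=\|w-z\|^2-2\alpha\eta c+\alpha^2\eta^2\le\|w-z\|^2-\alpha\eta c\le\|w-z\|^2-3\alpha^2M^2.$$
Expanding $\|w-z\|^2$ gives (3).

4. The displacement is at most $r_k+\alpha M$, which suffices if $r_k<2\alpha M$. Otherwise $\eta\le6M$, and the pruning test gives $(1-\epsilon)r_k<7\alpha M$. ∎

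## B Convergence Analysis Proof

Write $\phi=\Psi-\Psi^*$ and $\mathcal L=\{x\in\widetilde{\mathcal X}:\phi(x)<\Delta\}$. By (4), every point of $\mathcal L$ is interior to $\widetilde{\mathcal X}$ and has sufficient support.

Let $\mathbb E_k$ condition on the history before $i_k$ is drawn, and put $e_k=v_k-\mathbb E_kv_k$. If $x_k,z\in\widetilde{\mathcal X}$ are both supported in $\mathcal A$, convexity gives

$$(\mathbb E_kv_k)^\top(x_k-z)\ge\phi(x_k)-\phi(z).\tag{6}$$

The probabilistic lemmas below are applied from stopping times, which we relabel as time $0$. Their probabilities are conditional on the history at that time.

### B.1 Stability of the Objective

**Lemma 2.** *If $x\in\widetilde{\mathcal X}$ and $\phi(x)+M\|y-x\|<\Delta$, then $y\in\mathcal L$ and $\phi(y)\le\phi(x)+M\|y-x\|$.*

*Proof.* On $\widetilde{\mathcal X}$, the convex function $\phi$ has a subgradient of norm at most $M$ at each point, so it is $M$-Lipschitz. If $y\notin\widetilde{\mathcal X}$, the segment $[x,y]$ would meet $\partial\widetilde{\mathcal X}$ at a point with $\phi<\Delta$, contradicting (4). ∎

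**Lemma 3.** *Let $b,d>0$. Let $a_k$ be determined before $i_k$ is drawn, with $\|a_k\|\le d$, and with $a_k=0$ whenever $x_k\notin\widetilde{\mathcal X}$. With probability at least $1-e^{-\Lambda}$,*

$$-2\alpha\sum_{k<\ell}e_k^\top a_k\le b\alpha^2M^2\ell+\frac{2\Lambda d^2}{b}\qquad\text{for all }\ell\ge0.$$

*Proof.* Since $|v_k^\top a_k|\le Md$, Hoeffding's lemma shows that $\exp(-\theta\sum_{k<\ell}e_k^\top a_k-\theta^2M^2d^2\ell/2)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take $\theta=b\alpha/d^2$. ∎

A *run* is a sequence $y_{k+1}=y_k-\alpha(v_k+\eta u_k)$ for $0\le k<\sigma$, where $\sigma\le T$ is a stopping time and $v_k,u_k$ are evaluated at $y_k$. The sets $\mathcal J\subseteq\mathcal A$ and the weight $\eta\in[0,6M]$ are fixed at time $0$, and $y_0$ is supported in $\mathcal A$. The objective of the run is $F(y)=\phi(y)+\eta\|[y]_{\mathcal J}\|$.

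**Lemma 4.** *Let $\alpha,T,\Lambda$ be any parameters with $\Lambda\ge\max\{5,\log_2(2T)\}$. Suppose $y_0\in\widetilde{\mathcal X}$ and $F(y_0)+27\alpha M^2\Lambda^2<\Delta$. With probability at least $1-T^2e^{-\Lambda}$, all $k\le\sigma$ satisfy*

$$y_k\in\mathcal L\quad\text{and}\quad F(y_k)\le F(y_0)+27\alpha M^2\Lambda^2.$$

*Proof.* Let $\sigma'$ be the minimum of $\sigma$ and the first index with $y_k\notin\widetilde{\mathcal X}$. For each $0\le j<T$ and $1\le\ell\le T$, apply Lemma 3 from time $j$ with

$$d_\ell=5\alpha M\sqrt{\ell\Lambda},\qquad b=7\Lambda,\qquad a_i=(y_i-y_j)\,\mathbf 1\{i<\sigma',\ \|y_i-y_j\|\le d_\ell\}.$$

Assume that all $T^2$ events hold. For the pair $(j,\ell)$, the noise sum over at most $\ell$ steps is then at most $(7+50/7)\Lambda\alpha^2M^2\ell\le15\Lambda\alpha^2M^2\ell$.

Fix $k<\sigma'$. Suppose $j\le k$ satisfies $F(y_i)\ge F(y_j)$ for all $j\le i\le k$, and put $\ell=k-j+1$. We claim that for $j\le q\le k$,

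$$\|y_{q+1}-y_j\|^2+2\alpha\sum_{i=j}^q\big(F(y_i)-F(y_j)\big)\le49\alpha^2M^2\ell+15\Lambda\alpha^2M^2\ell\le d_\ell^2.\tag{7}$$

We use induction on $q$. The summands are nonnegative, so the earlier cases give $\|y_i-y_j\|\le d_\ell$ for $j\le i\le q$. The indicators in these $a_i$ therefore equal one. Now expand each $\|y_{i+1}-y_j\|^2$, use $\|v_i+\eta u_i\|\le7M$ and the analogue of (6) for $F$, and sum over $i$. This proves (7).

Taking $q=k$ shows that the $\ell$ nonnegative summands total at most $12.5\,\alpha M^2\Lambda\ell$. At least $\ell/2$ of their indices satisfy $k-i\le\lfloor(k-j)/2\rfloor$. One of these has $F(y_i)\le F(y_j)+25\alpha M^2\Lambda$.

For $0\le p\le k$, let $\mu(p)=\min_{k-p\le i\le k}F(y_i)$. Choosing $j$ to attain this minimum gives

$$\mu(\lfloor p/2\rfloor)\le\mu(p)+25\alpha M^2\Lambda.$$

At most $\log_2(2T)\le\Lambda$ halvings lead from $p=k$ to $p=0$. Hence $F(y_k)\le F(y_0)+25\alpha M^2\Lambda^2$ for all $k<\sigma'$.

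The last step has length at most $7\alpha M$. Since $\phi\le F$, Lemma 2 gives $y_{\sigma'}\in\mathcal L$, so $\sigma'=\sigma$. This step increases the $7M$-Lipschitz function $F$ by at most $49\alpha M^2\le2\alpha M^2\Lambda^2$. ∎

### B.2 Proof of Theorem 1

Put $H=\alpha M^2\Lambda^3/(1-\epsilon)$. By (5), $H\le\Delta/100$. Also $\Lambda\ge\max\{5,\log_2(6T)\}$. We first show that a relaxation resets the objective gap, so that errors do not accumulate over blocks.

**Lemma 5.** *Consider the first relaxation, or a relaxation with $\mathcal A$ sufficient that starts in $\widetilde{\mathcal X}$ with $\phi\le35H$. With probability at least $1-(2T^2+1)e^{-\Lambda}$, it ends in $\widetilde{\mathcal X}$ with $\phi\le6H$.*

*Proof.* In the first case, take $z=x^*$ and $d=R$. In the second, take $z\in\mathcal X^*$ supported in $\mathcal A$ and $d=D$. In that case Lemma 4 with $\eta=0$ keeps the whole relaxation in $\widetilde{\mathcal X}$.

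Let $\sigma$ be the first $k$ at which $x_k\notin\widetilde{\mathcal X}$, or $\|x_k-z\|>d$, or $\phi(x_k)\le5\alpha M^2\Lambda$. Apply (6) and Lemma 3 with $b=4\Lambda$ and $a_k=(x_k-z)\mathbf 1\{k<\sigma\}$. For $k\le\min\{\sigma,T\}$ we obtain

$$\|x_k-z\|^2\le\|x_0-z\|^2+d^2/2-(6\Lambda-1)\alpha^2M^2k.$$

By (5), the right side is negative at $k=T$, so $\sigma<T$. In the first case it also gives $\|x_\sigma-z\|^2\le3R^2/4$. In both cases, therefore, $x_\sigma\in\widetilde{\mathcal X}$ and $\|x_\sigma-z\|\le d$, which forces $\phi(x_\sigma)\le5\alpha M^2\Lambda$. Lemma 4, applied from time $\sigma$, bounds the final gap by $5\alpha M^2\Lambda+27\alpha M^2\Lambda^2\le6H$. ∎

Next we show that a probe makes the correct decision.

**Lemma 6.** *Suppose $\mathcal A$ is sufficient and a probe of $\mathcal J\subseteq\mathcal A$ starts in $\widetilde{\mathcal X}$ with $\phi\le6H$. With probability at least $1-(T^3+1)e^{-\Lambda}$, all its iterates lie in $\widetilde{\mathcal X}$ with $\phi\le35H$, and it prunes if and only if $\mathcal A\setminus\mathcal J$ is sufficient.*

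*Proof.* Divide the steps with $r_k\ge2\alpha M$ into runs, starting a new run whenever $\eta$ changes. By Lemma 1, as long as the iterates lie in $\widetilde{\mathcal X}$, these runs contain every non-pruning step and have $\eta\le6M$. If the last step of a run prunes, we take the trial point before projection as the endpoint of that run.

Both $r_k$ and the weight are known before $i_k$ is drawn, so the runs start and end at stopping times. There are at most $T$ runs. Except with probability $T^3e^{-\Lambda}$, the conclusion of Lemma 4 holds for each run that meets its hypothesis.

Suppose the $p$-th run starts at $x_k\in\widetilde{\mathcal X}$. Its weight satisfies $2^{p-1}t/r_0\le\eta<2t/r_k$. Since $r_0\le r_k+D$ and $r_k\ge2\alpha M$,

$$2^{p-1}<2+\frac{D}{\alpha M}\le3T.$$

Hence $p\le\Lambda$. At the start of a run we have $F\le\phi+2t=\phi+12\alpha M^2$. By induction on $p$, each run meets the hypothesis of Lemma 4, stays in $\mathcal L$, and satisfies

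$$\phi\le6H+p\,(12+27\Lambda^2)\,\alpha M^2\le34H.$$

By Lemmas 1 and 2, a pruning step also ends in $\mathcal L$ and adds at most $8\alpha M^2/(1-\epsilon)\le H$. This proves the first claim.

If the probe prunes, the new iterate lies in $\mathcal L$ and is supported in $\mathcal A\setminus\mathcal J$. That set is therefore sufficient.

Conversely, let $z\in\mathcal X^*$ be supported in $\mathcal A\setminus\mathcal J$. Apply Lemma 3 during the probe with $b=1$, $d=D$ and $a_k=(x_k-z)\mathbf 1\{x_k\in\widetilde{\mathcal X}\}$. If none of the $T$ steps prunes, summing (3) and using (6) and (5) gives

$$0\le\|x_T-z\|^2\le D^2+2\Lambda D^2-\alpha^2M^2T<0,$$

a contradiction. ∎

The last lemma is standard. It does not require $\mathcal X^*$ to be interior.

**Lemma 7.** *Let $\mathcal A$ be fixed and sufficient, let $x_0$ be supported in $\mathcal A$, and let $x_{k+1}=x_k-\alpha_kv_k$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Almost surely on the event that the sequence stays in $\widetilde{\mathcal X}$, it converges to a point of $\mathcal X^*$.*

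*Proof.* Let $\mathcal Z$ be the set of points of $\mathcal X^*$ supported in $\mathcal A$. For $z\in\mathcal Z$ and before the sequence exits $\widetilde{\mathcal X}$, (6) gives

$$\mathbb E_k\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\phi(x_k)+\alpha_k^2M^2.$$

Apply the theorem of Robbins & Siegmund (1971) to the process stopped at exit. Almost surely on the event of no exit, $\|x_k-z\|$ converges and $\sum\alpha_k\phi(x_k)<\infty$. The former holds simultaneously on a countable dense subset of $\mathcal Z$, and hence on all of $\mathcal Z$. The latter gives a cluster point in $\mathcal Z$, which must then be the limit. ∎

**Proof of Theorem 1.** At most $2m-1$ blocks are ever popped. By induction over the blocks, Lemmas 5 and 6 apply to all of them, except with probability at most $5(2m-1)T^3e^{-\Lambda}$. We work on this event.

*The selected support.* We show by induction that $\mathcal A=\mathcal A_{a-1}$ whenever a block $\mathcal J=\{g_a,\dots,g_b\}$ is popped. If $\mathcal A\setminus\mathcal J$ is sufficient, then $\mathcal A_b=\mathcal A\setminus\mathcal J$, and the probe prunes $\mathcal J$. Otherwise $\mathcal J$ meets $\mathcal S^*$ and is not pruned. In that case either $a=b$ and $\mathcal A_a=\mathcal A$, or the next block again starts at $g_a$. The stage therefore ends with $\mathcal A=\mathcal S^*$.

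Only blocks that meet $\mathcal S^*$ are split, and each group lies in at most $\lceil\log_2m\rceil$ split blocks. So at most $1+2s\lceil\log_2m\rceil$ blocks are popped. Each costs at most $2T$ iterations, which proves part 1.

*The Refinement Stage.* First consider this stage without projections, with $\mathcal A=\mathcal S^*$ and the same samples. Apply Lemma 4 to its $j$-th segment, with $\eta=0$ and parameters $(2^{-j}\alpha,2^jT,\Lambda+3j)$. The failure probabilities sum to at most $T^2e^{-\Lambda}\sum_{j\ge1}(4/e^3)^j\le T^2e^{-\Lambda}$. The increases of $\phi$ sum to at most

$$27\alpha M^2\sum_{j\ge1}2^{-j}(\Lambda+3j)^2=27\alpha M^2(\Lambda^2+12\Lambda+54)\le31H.$$

Thus the sequence stays in $\mathcal L$ with $\phi\le66H$.

At each of its points, every group in $\mathcal S^*$ has norm greater than $\alpha M/(1-\epsilon)$. Otherwise, by Lemma 2, zeroing that group would give a point of $\mathcal L$ supported in a proper subset of $\mathcal S^*$, and no such subset is sufficient. By (2), the half-space test never fires, so this sequence is the actual one. This proves part 2.

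Lemma 7 gives a limit $\bar x\in\mathcal X^*$ supported in $\mathcal S^*$. Minimality of $\mathcal S^*$ then gives part 3.

For $g\in\mathcal S^*$, continuity gives $[\nabla f(x_k)]_g+\lambda[x_k]_g/\|[x_k]_g\|\to0$. For $g\notin\mathcal S^*$ we have $[x_k]_g=0$, and the corresponding distance is $(\|[\nabla f(x_k)]_g\|-\lambda)_+\to0$. This proves part 4.

The total failure probability is at most $10mT^3e^{-\Lambda}\le\tau$. ∎

### B.3 Proof of Theorem 2

The function $\Psi$ is coercive, so its minimizers form a nonempty compact set. Assumptions 1 and 2 hold on a sufficiently large ball around one of them, with some fixed $D$ and $\Delta$. For large $j$, the input $M=j$ is a valid gradient bound on this ball.

Take $\tau=2^{-j}$ in round $j$, so that $\Lambda=7j+\log_2(32m)$. Condition (5) becomes

$$100j^2\Lambda^32^{-j}\le(1-\epsilon)\Delta\quad\text{and}\quad j^2\ge3\Lambda D^2,$$

which holds for large $j$. By the proof of Theorem 1 and the Borel–Cantelli lemma, almost surely all but finitely many rounds end with support $\mathcal S^*$ and $\phi\le35H=O(j^52^{-j})$. Finally, $4^j\le k_j\le6m4^j$. ∎

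### B.4 Minimizers Reaching the Boundary

**Proposition 1.** *Let $f$ be convex on the ball $\widetilde{\mathcal X}$ of radius $R\le\delta_1$ around a local minimizer $x^*$. Let $\|\nabla\Psi_i\|\le M$ there, and let $\|x_0-x^*\|\le R/2$. Suppose $\alpha_k\le(1-\epsilon)\delta_1/M$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2\le\tau R^2/(64M^2)$. With probability at least $1-\tau$, single-sample Half-Space Steps converge to a local minimizer.*

*Proof.* Inside $\widetilde{\mathcal X}$, the groups in the support of $x^*$ have norm at least $\delta_1$, so by (2) they are not pruned. Pruning other groups does not increase the distance to $x^*$. Up to the exit time, (6) therefore gives

$$\|x_\ell-x^*\|^2\le\frac{R^2}4+\frac{R^2}{64}-2\sum_{k<\ell}\alpha_ke_k^\top(x_k-x^*).$$

The stopped martingale on the right has second moment at most $\tau R^4/16$. By Doob's maximal inequality, it stays below $R^2/4$ with probability at least $1-\tau$. On that event, $\|x_k-x^*\|\le3R/4$ for all $k$.

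The support is nonincreasing and contains that of $x^*$, so it is eventually constant and sufficient. Apply Lemma 7 for each of the countably many starting times and supports. The limit minimizes $\Psi$ over $\widetilde{\mathcal X}$ and is an interior point. ∎

## C Proof of Theorem 3

The construction hides $s$ independent questions in disjoint regions, so that one evaluation gives useful information about at most one of them. Put

$$B=\Big\lfloor\frac{MD}{1000\Delta}\Big\rfloor\ge2,\qquad C=sB,\qquad\lambda=\frac M{4\sqrt s},\qquad y=\mathbf 1-\frac{6x}D\in\mathbb R^s.$$

Let $\widetilde{\mathcal X}=\{x:\|y\|\le3\}$, which has diameter $D$, and let the starting point correspond to $y=0$. In this appendix, $x_i$ and $y_i$ denote coordinates.

**Building blocks.** Define

$$h_0(y)=\max\Big\{0,\ 5(\|y\|-1),\ \max_i(y_i-0.8)\Big\}.$$

For $1\le j\le s$, let $h_j$ be the same function with the term $i=j$ omitted. These functions are convex and $5$-Lipschitz. Their Moreau envelopes

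$$\hat h_j(y)=\min_w\{h_j(w)+50\|w-y\|^2\}$$

are convex and nonnegative, with Lipschitz gradients of norm at most $5$. The minimum is attained within distance $0.05$ of $y$.

If $h_j(y)\neq h_0(y)$, then $y_j-0.8>\max\{0,5(\|y\|-1)\}$. This places $y$ in $U_j=\{y_j>0.8,\ \|y\|<1.05\}$. On $U_j$ all other coordinates are below $0.69$, so distinct sets $U_j$ are at distance at least $0.11$. Their closed $0.05$-neighborhoods $V_j$ are therefore disjoint. The function $\chi_j=\hat h_j-\hat h_0$ vanishes outside $V_j$, and $\|\nabla\chi_j\|\le10$.

**The instances.** For $\omega,\omega'\in\{\pm1\}^s$, let

$$f(x;\omega,\omega')=6\Delta\Big[\hat h_0(y)+B\sum_i\omega_i\chi_i(y)+\frac{\|y\|^2}{C^2}-\frac{2\,\omega'^\top y}{C}\Big]-\lambda\sum_ix_i.$$

All signs are independent. In instance $0$ they are fair. In instance $j\ge1$ they are fair except that $\mathbb E\omega_j=1/B$ and $\mathbb E\omega'_j=1/C$. The probabilities are rational, so each instance is a uniform finite sum with repeated terms.

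On $\widetilde{\mathcal X}$, the stochastic subgradients have norm at most

$$\frac{36\Delta}D\Big(5+10B+\frac6{C^2}+\frac{2\sqrt s}C\Big)+2\lambda\sqrt s\le\frac{500B\Delta}D+\frac M2\le M.$$

Let $p_0=0$, and let $p_j$ be the $j$-th unit vector. In instance $j\in\{0,\dots,s\}$, the mean loss is convex and, up to an additive constant,

$$\Psi(x)=6\Delta\Big[\hat h_j(y)+\frac{\|y-p_j\|^2}{C^2}\Big]+\lambda\sum_i(|x_i|-x_i).$$

Each term is nonnegative and vanishes at $y=p_j$, so this point is the unique minimizer. Its support is $\{1,\dots,s\}\setminus\{j\}$. Assumption 2 holds with $R=D/3$.

A point with insufficient support has $y_i=1$ for some $i\ne j$. There $\hat h_j$ is at least the envelope of the affine function $y_i-0.8$, which equals $0.195$. On the boundary $\|y\|=3$ we have $\hat h_j\ge1$. The support gap is therefore at least $6\cdot0.195\,\Delta>\Delta$.

**Information bound.** Strengthen the oracle so that an evaluation reveals the whole vector $\omega'$ of the queried sample, and also $\omega_j$ if $y\in V_j$. These signs determine the value and the gradient. Let $\mathbb P_j$ be the law of the transcript in instance $j$, and let $Q_j$ count the evaluations in $V_j$. Then $\sum_jQ_j\le Q$.

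The Kullback–Leibler divergence from a fair sign to one with mean $\beta\le1/2$ is $-\frac12\ln(1-\beta^2)\le\beta^2$. Signs already revealed contribute nothing. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\mathbb E_{\mathbb P_0}Q_j}{B^2}+\frac Q{C^2}.$$

Let $E$ be the event that the method returns the full support. The Bretagnolle–Huber inequality gives

$$2\tau\ge\mathbb P_0(E^c)+\mathbb P_j(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_j)}.$$

Taking logarithms and summing over $j=1,\dots,s$, we obtain

$$s\ln\frac1{4\tau}\le\frac Q{B^2}+\frac{sQ}{C^2}\le\frac{2Q}{B^2}.$$

Since $B\ge MD/(2000\Delta)$, the theorem follows. ∎
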